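\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,xspace,url}

\newcommand{\DLPA}{\textsf{DL-PA}\xspace}
\newcommand{\PDL}{\textsf{PDL}\xspace}
\newcommand{\val}[1]{\|#1\|}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\len}{\mathit{len}}
\newcommand{\any}{\mathsf{any}}
\newcommand{\at}{\mathsf{at}}
\newcommand{\go}{\mathsf{go}}
\newcommand{\win}{\mathrm{in}}
\newcommand{\wout}{\mathrm{out}}
\newcommand{\wkey}{\mathrm{key}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}

\title{\DLPA: starred modalities have short star-free definitions, but not without negation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that for every program $\alpha$ of Dynamic Logic of Propositional Assignments \DLPA one can compute in polynomial time a star-free schema $\sigma(X)$ such that $\dia{\alpha}\phi\leftrightarrow\sigma(\phi)$ is valid for all formulas $\phi$. No variable has to be fresh for $\phi$, and $\phi$ is used at most eight times. The same holds for every modality whose accessibility relation on finitely many variables is decidable in polynomial space. We also prove that negation is necessary: for some programs of length $n$, every star-free definition that is positive in $X$ has length $2^{\Omega(n)}$. As a consequence, replacing a \DLPA program by an equivalent star-free program costs $2^{\Theta(n)}$ in the worst case. These lower bounds rest on no complexity assumption.

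\medskip\noindent
Dynamic Logic of Propositional Assignments. Kleene star. Reduction axioms. Succinctness. PSPACE.
\end{abstract}

\section{Introduction}

Balbiani, Herzig and Troquard~\cite{BHT13} count the eliminability of the Kleene star among the properties that distinguish \DLPA from \PDL. A program with $k$ variables acts on $2^k$ valuations, so its loops can be unrolled $2^k$ times. Unrolling turns a program into an equivalent star-free program. It also gives a reduction axiom: a star-free definition of $\dia{\alpha}\phi$ that is correct for every $\phi$. Its cost is exponential.

\medskip

Whether that cost is necessary has so far been approached through decision problems. The EXPTIME-hardness claimed in~\cite{BHT13} would have separated \DLPA from its star-free fragment, unless PSPACE $=$ EXPTIME. Balbiani, Herzig, Schwarzentruber and Troquard~\cite{BHST14} withdrew the claim and placed \DLPA in PSPACE. It follows that each single formula has a short star-free equivalent, and Saffidine and Herzig~\cite{SH21} show that \DLPA formulas are no more succinct than quantified Boolean formulas. These translations, however, rely on fresh variables. They yield neither a star-free program nor a reduction axiom that holds for all $\phi$.

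We determine the cost of the star in both of these senses. The answers are opposite, and the difference lies in negation. Specifically:
\begin{itemize}
\item Every modality $\dia{\alpha}$ of \DLPA has a star-free definition that is computable in polynomial time and has no side condition on its argument. More generally, the star can be eliminated in polynomial time from every schema in which no schematic letter occurs inside a starred program (Theorem~\ref{thm:upper}).
\item A family of modalities over finitely many variables has such definitions if and only if its accessibility relations are decidable in polynomial space (Theorem~\ref{thm:capture}).
\item There are programs of length $n$ whose star-free definitions have length $2^{\Omega(n)}$ whenever the argument occurs only positively (Theorem~\ref{thm:lower}).
\item The worst-case length of a shortest star-free program equivalent to a program of length $n$ is $2^{\Theta(n)}$, even when extra variables are allowed (Corollary~\ref{cor:programs}).
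\end{itemize}
The short definitions use subtraction: they evaluate $\dia{\alpha}\phi$ by a fast matrix multiplication carried out across the valuations. The lower bound adapts to programs an argument of Bernstein {\it et al}~\cite{BFHHS26} on shortcuts in directed graphs. We describe these sources where they are used.

\section{Formulas, programs and schemas}

\subsection{Dynamic logic of propositional assignments \DLPA}

\paragraph{Syntax}
We use the language of~\cite{BHST14}. With $p$ ranging over a countably infinite set $PV$ of variables, programs and formulas are given by
\[
\alpha ::= +p \mid -p \mid (\alpha;\alpha)\mid(\alpha\cup\alpha)\mid\alpha^\star\mid\phi?
\qquad\qquad
\phi ::= p\mid\bot\mid[\alpha]\phi .
\]
We put $\neg\phi=[\phi?]\bot$, $\phi\to\psi=[\phi?]\psi$, $\phi\vee\psi=\neg\phi\to\psi$, $\phi\wedge\psi=\neg(\phi\to\neg\psi)$ and $\dia{\alpha}\phi=\neg[\alpha]\neg\phi$. None of these abbreviations duplicates an argument. The length $\len$ counts symbols, a variable being one symbol. An expression is \emph{star-free} if $\star$ occurs nowhere in it.

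For a list $\bar p$ of $k$ distinct variables and $u\in\{0,1\}^k$, we write $\bar p=u$ for the corresponding conjunction of literals and $\bar p:=u$ for the corresponding sequence of assignments. The program $\any(\bar p)$ is $(+p_1\cup-p_1);\dots;(+p_k\cup-p_k)$. Bit strings are also read as integers.

\paragraph{Semantics}
Valuations are subsets of $PV$. A program denotes a relation $\val\alpha$ on valuations and a formula denotes a set $\val\phi$ of valuations. The program $+p$ leads from $U$ to $U\cup\{p\}$, and $-p$ leads from $U$ to $U\setminus\{p\}$. The remaining constructs are interpreted as in \PDL. Two programs are \emph{equivalent} if they denote the same relation.

Let $R$ be a relation on $\{0,1\}^k$ and let $\bar p$ be a list of $k$ variables. We say that $\dia{R}\phi$ holds at $U$ if some $V\in\val\phi$ agrees with $U$ outside $\bar p$ and satisfies $(U|_{\bar p},V|_{\bar p})\in R$. If $\bar p$ contains the variables of $\alpha$, then $\dia\alpha=\dia{R_\alpha}$, where $R_\alpha$ is the relation that $\alpha$ induces on the values of $\bar p$.

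\subsection{Schemas}

A \emph{schema} is a formula in which \emph{letters} $X_1,\dots,X_\ell$ may also be used as atomic formulas. Letters cannot be assigned. An instance is obtained by replacing the letters by formulas, with no renaming of variables. Two schemas are \emph{equivalent} if their corresponding instances always have the same value. A \emph{definition} of $\dia R$ is a schema $\sigma(X)$ equivalent to $\dia RX$.

To prove an equivalence, it suffices to do so with the letters interpreted by arbitrary sets of valuations. Conversely, let $Z$ be a finite set that contains the variables of two equivalent schemas. Call a function on $\{0,1\}^Z$ an \emph{array}. Every Boolean array is the value of a formula, so the two schemas induce the same operator on Boolean arrays.

An occurrence of a letter is \emph{positive} if it lies inside an even number of tests once abbreviations are expanded. This is the usual notion of polarity. A schema is positive if all its occurrences of letters are. For instance, $\dia\alpha X$ is positive for every program $\alpha$ without letters.

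\subsection{Connection with polynomial space}

A \emph{family of relations} $(R_I)$ is indexed by strings $I$. Each $R_I$ is a relation on $\{0,1\}^k$, where $k=k(I)\ge1$ is computable in unary in polynomial time. The family is \emph{in PSPACE} if $\{(I,u,v):(u,v)\in R_I\}$ is.

\begin{theorem}[{\cite[Proposition~1]{BHST14}}]\label{thm:mc}
Given a valuation $U$ and a \DLPA formula $\phi$, one can decide in polynomial space whether $U\in\val\phi$.
\end{theorem}

Applying this to $\dia\alpha(\bar p=v)$ shows that the family $(R_\alpha)$ is in PSPACE. In the other direction we use the following standard fact.

\begin{lemma}\label{lem:table}
Fix a language $\Lambda$ in PSPACE. From a string $I$ and a list $\bar z$ of variables one can compute in polynomial time a star-free formula that holds at $U$ iff $(I,U|_{\bar z})\in\Lambda$.
\end{lemma}
\begin{proof}
The reduction of Stockmeyer and Meyer~\cite{SM73} gives a quantified Boolean formula with free variables $\bar z$ that expresses the condition. Write each quantifier $\forall q$ as $[+q\cup-q]$ and each $\exists q$ as its dual.
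\end{proof}

\section{Issue with fresh variables}

Lemma~\ref{lem:table} suggests a quick way to remove the star. Let $\theta(\bar q,\bar p)$ be a star-free formula saying that $(\bar q,\bar p)\in R_\alpha$. Let $\mathsf{copy}$ be a program that copies $\bar p$ into $\bar q$, and put
\[
\tau(X)=\dia{\mathsf{copy};\any(\bar p)}\big(\theta(\bar q,\bar p)\wedge X\big).
\]
If no variable of $\bar q$ occurs in $\phi$, then $\tau(\phi)$ is equivalent to $\dia\alpha\phi$. But $\tau$ is not a definition. Take $\alpha=(+p)^\star$ and $\phi=q$. At the valuation $\{p\}$, the formula $\dia\alpha q$ is false and $\tau(q)$ is true.

A repair has to put back the old value of $\bar q$ before $X$ is reached. Saving that value in further variables only moves the problem. Remembering it by a case distinction costs a factor $2^k$. The variables of a definition are thus borrowed rather than fresh, like the memory of a catalytic machine~\cite{BCKLS14}. Borrowed memory is known to be related to solving many instances of one problem together~\cite{Pot17}, and this is how we shall use it.

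\section{A polynomial procedure for eliminating the star from schemas}

This section establishes the following two results.

\begin{theorem}\label{thm:upper}
Let $\sigma$ be a schema with $\ell\ge1$ letters, none of which occurs inside a starred program. One can compute from $\sigma$ in polynomial time an equivalent star-free schema in which each letter occurs at most $8\ell$ times.
\end{theorem}

\begin{theorem}\label{thm:capture}
A family of relations $(R_I)$ is in PSPACE if and only if a star-free definition of $\dia{R_I}$ can be computed from $I$ in polynomial time. In that case the definition can be chosen with at most eight occurrences of $X$.
\end{theorem}

Theorem~\ref{thm:capture} covers, for example, the converse of a \DLPA program and the intersection of two \DLPA programs.

It is convenient to allow sharing at first. A \emph{straight-line schema} is a sequence of lines $F_0,\dots,F_{S-1}$. Each line is one of the following:
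\begin{itemize}
\item a letter, or a star-free formula without letters;
\item $\neg F$ or $F\wedge F'$, where $F$ and $F'$ are earlier lines;
\item $[\gamma]F$, where $F$ is an earlier line and $\gamma$ is a star-free program without letters.
\end{itemize}
It stands for the schema obtained by unfolding its last line. Other Boolean connectives cost a constant number of lines. Both theorems will follow from the next proposition and from Lemma~\ref{lem:unshare}, which removes the sharing.

\begin{proposition}\label{prop:slp}
Let $(R_I)$ be in PSPACE. From $I$ and a list $\bar p$ of $k(I)$ variables one can compute in polynomial time a straight-line schema equivalent to $\dia{R_I}X$.
\end{proposition}

\subsection{Mass production}

Let $N=2^k$ and let $A$ be the $N\times N$ matrix with $A(u,v)=1$ if $(u,v)\in R_I$, and $A(u,v)=0$ otherwise. Suppose we borrow $K-k$ variables besides $\bar p$. Then $X$ is a matrix with $2^{K-k}$ columns of height $N$, and we must multiply every column by $A$. A line performs one Boolean operation at each of the $2^K$ valuations. So we can afford only $k^{O(1)}$ operations per entry of $X$.

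Lotti and Romani~\cite{LR83} showed that the exponent of multiplying an $N\times N$ matrix by $N^r$ columns exceeds $1+r$ by an amount that tends to $0$ as $r$ grows. Uzna\'nski~\cite{Uzn26}, building on~\cite{Ope26}, bounds the excess by $1/(4r)$ in characteristic zero. These bounds concern fixed $r$ and leave an overhead exponential in $k$. We therefore give a direct construction, with $K=O(k^2)$. It uses two known ideas: embedding matrix products in a convolution~\cite{CKSU05}, and separating them by type constraints and hashing~\cite{CW90}. All our products share the factor $A$, so only the columns have to be separated.

Put
\[
m=k^2,\qquad n=4m+k,\qquad K=4n .
\]
We view a \emph{word} $x\in\{0,1\}^K$ as a sequence of $2n$ \emph{sites}, each holding a subset of $\{0,1\}$. The first $n$ sites are the \emph{left} sites and the others the \emph{right} sites. Union and inclusion of words are taken site by site. The \emph{pattern} of a word is the sequence in $\{0,1,2\}^{2n}$ of the cardinalities of its sites. \emph{Input} and \emph{output patterns} are those in which the numbers of $0$s, $1$s and $2$s are as follows:
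\[
\begin{array}{l|cc}
 & \text{left sites} & \text{right sites}\\\hline
\text{input} & (m+k,\ 2m,\ m) & (m,\ 2m+k,\ m)\\
\text{output} & (m,\ 2m+k,\ m) & (m,\ 2m,\ m+k)
\end{array}
\]

A \emph{move} $J$ is a set of $k$ left sites and $k$ right sites. It \emph{applies} to an input pattern $P$ if $P$ is $0$ on the left sites of $J$ and $1$ on the right sites of $J$. Adding $1$ at the sites of $J$ then gives an output pattern $P+J$. We regard $(P,J)$ as an edge between $P$ and $P+J$. In the resulting bipartite graph, the vertices on both sides have degree
\[
D=\binom{m+k}{k}\binom{2m+k}{k},
\]
and the edges at any one vertex carry distinct moves.

Choose $t$ with $4D\le 2^t<8D$. An affine map $H:\mathbb F_2^{2n}\to\mathbb F_2^t$ \emph{selects} the moves whose indicator vector it sends to $0$. An edge is \emph{isolated} if its move is selected and no other edge sharing an endpoint with it has a selected move.

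\begin{claim}\label{cl:hash}
For some $H$, the number of isolated edges is at least $1/16$ of the number of input patterns.
\end{claim}
\begin{proof}
For uniformly random $H$, distinct moves are selected pairwise independently, each with probability $\varepsilon=2^{-t}$. An edge is therefore isolated with probability at least $\varepsilon-2(D-1)\varepsilon^2\ge\varepsilon/2\ge1/(16D)$. There are $D$ edges per input pattern.
\end{proof}

Fix the lexicographically first such $H$. A \emph{block} $B=(P,J,c)$ consists of an isolated edge $(P,J)$ and a filling $c$ of the sites outside $J$ with the cardinalities prescribed by $P$. Let $M$ be the number of blocks. For $u,v\in\{0,1\}^k$ we define three kinds of words, the last for every selected move $J$:
\[
\begin{array}{l|ccc}
 & i\text{th left site of }J & i\text{th right site of }J & \text{outside }J\\\hline
\win(B,v) & \emptyset & \{v_i\} & c\\
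\wout(B,u) & \{u_i\} & \{0,1\} & c\\
\wkey(J,u,v) & \{u_i\} & \{1-v_i\} & \emptyset
\end{array}
\]
Each of the three maps is injective. For $\wkey$ this is clear. For $\win$ and $\wout$, the pattern of the word determines the isolated edge, and the rest can be read off.

\begin{lemma}\label{lem:pack}
Let $B=(P,J,c)$ and $B'=(P',J',c')$ be blocks and let $J''$ be a selected move. Then
\[
\win(B,v)\cup\wkey(J'',u'',v'')=\wout(B',u)
\]
if and only if $B'=B$, $J''=J$, $u''=u$ and $v''=v$.
\end{lemma}
\begin{proof}
The `if' direction is read from the table. For the converse, put $x=\win(B,v)$ and $z=\wout(B',u)$. These words can differ only on $J''$.

The word $z$ has $k$ fewer empty left sites than $x$. So all $k$ left sites of $J''$ are empty in $x$, and they are singletons in $z$. The word $z$ has $k$ more full right sites than $x$. So all $k$ right sites of $J''$ are full in $z$ and not in $x$. The key contributes one element per site, hence these sites are singletons in $x$.

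Thus $J''$ applies to $P$, and $P+J''=P'+J'$. The edge $(P,J'')$ has a selected move and shares an endpoint with each of the isolated edges $(P,J)$ and $(P',J')$. The three edges therefore coincide. Comparing $x$ and $z$ site by site now gives $c'=c$, $u''=u$ and $v''=v$.
\end{proof}

\begin{lemma}\label{lem:count}
$M\ge 2^{K-k}/(2^{12}k^4)$.
\end{lemma}
\begin{proof}
An input pattern is the pattern of $2^{4m+k}$ words, and an isolated edge carries $2^{4m}$ blocks. By Claim~\ref{cl:hash}, $2^kM\ge T_0T_1/16$, where
\[
T_0=\frac{n!\,2^{2m}}{(m+k)!\,(2m)!\,m!},\qquad
T_1=\frac{n!\,2^{2m+k}}{m!\,(2m+k)!\,m!}
\]
count the left and right halves of the words with an input pattern. Let $T=\binom{4m}{2m}\binom{2m}{m}2^{2m}$. From $\binom{2a}{a}\ge4^a/(2\sqrt a)$ we get $T\ge4^{4m}/(4\sqrt2\,m)$. Since $m=k^2$,
\[
\frac{T_0}{T}=\prod_{i=1}^k\frac{4m+i}{m+i}\ge\Big(\frac{4m}{m+k}\Big)^k\ge\frac{4^k}{e},
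\qquad
\frac{T_1}{T}=2^k\prod_{i=1}^k\frac{4m+i}{2m+i}\ge\frac{4^k}{e}.
\]
Hence $T_0T_1\ge2^K/(32e^2k^4)$. Finally, $16\cdot32e^2<2^{12}$.
\end{proof}

\subsection{Description of the algorithm}

Extend $\bar p$ to a list $\bar z$ of $K$ distinct variables, and identify words with values of $\bar z$. We write such a value also as $(v,d)$, where $v$ is the value of $\bar p$ and the \emph{column} $d$ is the value of the other $K-k$ variables.

The algorithm rearranges arrays. This can be done without auxiliary memory, by the usual method of routing along a sorting network.

\begin{lemma}\label{lem:route}
Let $\pi_I$ be a permutation of the values of $\bar z$, computable in space polynomial in $|I|+K$. From $I$ and $\bar z$ one can compute in polynomial time a star-free program that is deterministic and total, replaces the value $x$ of $\bar z$ by $\pi_I(x)$, and changes no other variable.
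\end{lemma}
\begin{proof}
Batcher's bitonic network~\cite{Bat68} sorts items placed on $\{0,1\}^K$ in $K(K+1)/2$ stages. At stage $s$ it takes each pair of positions that differ only in a certain coordinate $i_s$, and puts their items in a prescribed order. The coordinate and the order are computable in polynomial time.

Place the item $\pi_I(x)$ at position $x$. After sorting, it is at position $\pi_I(x)$. The item at a given position after stage $s$ is determined by two items after stage $s-1$. It can thus be computed by a recursion of depth $O(K^2)$, in polynomial space. By Lemma~\ref{lem:table} we obtain a star-free formula $\theta_s$ saying that stage $s$ moves the item at position $\bar z$. With $\mathsf{flip}(z)=(z?;-z)\cup(\neg z?;+z)$, the sequence over all $s$ of the programs
\[
(\theta_s?;\mathsf{flip}(z_{i_s}))\cup\neg\theta_s?
\]
follows the item that starts at $x$. It therefore ends at $\pi_I(x)$.
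\end{proof}

For such a program $\gamma$, the line $[\gamma]F$ is the array $F\circ\pi_I$.

List the blocks in lexicographic order as $B_0,\dots,B_{M-1}$. For $0\le j<2^{12}k^4$, let \emph{batch} $j$ consist of the columns $d=jM+i$ with $0\le i<M$. By Lemma~\ref{lem:count}, every column is in exactly one batch. For the columns $d=jM+i$ of batch $j$, define
\[
\pi_j(\win(B_i,v))=(v,d),\qquad \rho_j(u,d)=\wout(B_i,u).
\]
These are partial injections. Let $\mathit{In}_j$ and $\mathit{Out}_j$ be their respective domains. Extend each to a permutation of $\{0,1\}^K$ by matching the remaining words in increasing order.

Let $g$ be the integer array with $g(\wkey(J,u,v))=A(u,v)$ for all selected moves $J$ and all $u,v$, and with value $0$ elsewhere. For an integer array $f$ put $\zeta f(z)=\sum_{x\subseteq z}f(x)$. The operator $\zeta$ is computed in $K$ passes. Pass $i$ replaces $f$ by
\begin{equation}\label{eq:pass}
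f+z_i\cdot f|_{z_i:=0}.
\end{equation}
Its inverse $\zeta^{-1}$ is computed by the same passes with subtraction in place of addition; see~\cite{BHKK07}. The algorithm is the following, with all arithmetic modulo $2^{k+1}$.

\begin{center}
\fbox{\begin{minipage}{0.8\textwidth}
\textbf{for} $j=0,\dots,2^{12}k^4-1$ \textbf{do}\\
\hspace*{1.5em}1.\quad $f:=$ the $0/1$ array $\mathit{In}_j\wedge(X\circ\pi_j)$\\
\hspace*{1.5em}2.\quad $f:=\zeta^{-1}(\zeta f\cdot\zeta g)$, the product being pointwise\\
\hspace*{1.5em}3.\quad $Y_j:=\mathit{Out}_j\wedge\big((f\ne0)\circ\rho_j\big)$\\
\textbf{return} $\bigvee_jY_j$
\end{minipage}}
\end{center}

\subsection{Soundness and completeness}

\begin{lemma}\label{lem:correct}
For every interpretation of $X$, the algorithm returns $\dia{R_I}X$.
\end{lemma}
\begin{proof}
No step changes a variable outside $\bar z$, so we may fix the values of those variables. Consider batch $j$. After step~1 we have $f(\win(B_i,v))=X(v,jM+i)$ for the columns of the batch, and $f$ is $0$ elsewhere.

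Let $h(z)=\sum_{x\cup y=z}f(x)g(y)$. Since $x\cup y\subseteq z$ iff both $x\subseteq z$ and $y\subseteq z$, we have $\zeta h=\zeta f\cdot\zeta g$. So step~2 computes $h$ modulo $2^{k+1}$. By Lemma~\ref{lem:pack}, for each column $d=jM+i$ of the batch,
\[
h(\wout(B_i,u))=\sum_{v}A(u,v)\,X(v,d).
\]
This integer lies between $0$ and $2^k$. It is therefore nonzero modulo $2^{k+1}$ exactly when $\dia{R_I}X$ holds at $(u,d)$. Hence $Y_j$ agrees with $\dia{R_I}X$ on batch $j$ and is false elsewhere.
\end{proof}

\subsection{Complexity}

\begin{claim}\label{cl:space}
Given $I$ and $j$, the sets $\mathit{In}_j$ and $\mathit{Out}_j$, the permutations $\pi_j$ and $\rho_j$, and the entries of $\zeta g$ are computable in polynomial space.
\end{claim}
\begin{proof}
Words, patterns, moves, blocks and affine maps have descriptions of length polynomial in $k$. Whether an edge is isolated is decided by running through all moves. Counting the isolated edges for each affine map in turn yields $H$ and $M$. The $i$th block, the rank of a block, and the rank of a word outside the domain or the range of a partial injection are found by counting. An entry of $\zeta g$ is a sum of at most $2^K$ entries of $A$. These loops are nested to constant depth.
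\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:slp}]
Represent an array of integers modulo $2^{k+1}$ by $k+1$ lines, one per bit. Pointwise addition, subtraction, multiplication and comparison with $0$ take $O(k^2)$ Boolean lines. In a pass~\eqref{eq:pass}, the bits of the second term are $z_i\wedge[-z_i]F$, where $F$ ranges over the bits of $f$. By Claim~\ref{cl:space} and Lemma~\ref{lem:table}, the sets $\mathit{In}_j$, $\mathit{Out}_j$ and the bits of $\zeta g$ are given by star-free formulas. By Claim~\ref{cl:space} and Lemma~\ref{lem:route}, composing with $\pi_j$ or $\rho_j$ takes one line per Boolean array. There are $O(k^4)$ batches, each with $O(k^2)$ passes. So the straight-line schema can be written in polynomial time, and it is correct by Lemma~\ref{lem:correct}.
\end{proof}

It remains to remove the sharing, again with borrowed variables only.

\begin{lemma}\label{lem:unshare}
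From a straight-line schema with $\ell\ge1$ letters one can compute in polynomial time an equivalent star-free schema in which each letter occurs at most $8\ell$ times.
\end{lemma}
\begin{proof}
By computing every line together with its negation, we may assume that the lines $F_0,\dots,F_{S-1}$ have the forms
\[
X_j,\quad\neg X_j,\quad\theta,\quad F\wedge F',\quad F\vee F',\quad[\gamma]F,\quad\dia\gamma F,
\]
with $\theta$ and $\gamma$ star-free and without letters. Take disjoint lists $\bar r$ and $\bar s$ of variables that occur in no line, such that
\[
2\ell+2\le2^{|\bar r|}\le4\ell\qquad\text{and}\qquad S\le2^{|\bar s|}\le2S.
\]
The values of the letters may depend on these variables.

A \emph{slot} $e=(a,b)$ is a value of $(\bar r,\bar s)$. Let $\at_e$ be the formula $\bar r=a\wedge\bar s=b$, and let $\go_e$ be the program $\bar r:=a;\bar s:=b$. The \emph{content} of slot $e$ in a schema $\Psi$ is $\Psi_e=[\go_e]\Psi$. Each of the following transformations of $\Psi$ gives slot $e$ the content shown and preserves all other contents:
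\[
\begin{array}{l|l}
\text{new schema} & \text{new content of }e\\\hline
(\at_e\wedge\theta)\vee(\neg\at_e\wedge\Psi) & \theta\\
{}[\neg\at_e?\cup(\at_e?;(\go_{e'}\cup\go_{e''}))]\Psi & \Psi_{e'}\wedge\Psi_{e''}\\
\dia{\neg\at_e?\cup(\at_e?;(\go_{e'}\cup\go_{e''}))}\Psi & \Psi_{e'}\vee\Psi_{e''}\\
{}[\neg\at_e?\cup(\at_e?;\gamma;\go_{e'})]\Psi & [\gamma]\Psi_{e'}\\
\dia{\neg\at_e?\cup(\at_e?;\gamma;\go_{e'})}\Psi & \dia\gamma\Psi_{e'}
\end{array}
\]
Here we use that $\theta$ and $\gamma$ do not mention $\bar r$ or $\bar s$. Taking $e'=e''$ copies a slot. Each transformation contains $\Psi$ once and adds polynomially many symbols.

Fix a value $a$ of $\bar r$, and start from
\[
\bigvee_{j=1}^{\ell}\Big((\bar r=2j\wedge[\bar r:=a]X_j)\vee(\bar r=2j+1\wedge[\bar r:=a]\neg X_j)\Big).
\]
For every $b$, slot $(2j,b)$ contains $[\go_{(a,b)}]X_j$ and slot $(2j+1,b)$ contains its negation. Now take the values $b$ of $\bar s$ one after another. For each of them, simulate the lines in order, storing line $i$ in slot $(0,i)$ and copying the lines $X_j$ and $\neg X_j$ from slots $(2j,b)$ and $(2j+1,b)$. The program $\go_{(a,b)}$ commutes with every $\gamma$. So, by induction on $i$, slot $(0,i)$ receives $[\go_{(a,b)}]F_i$. Then copy slot $(0,S-1)$ to slot $(1,b)$ and pass to the next $b$.

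Call the final schema $\Psi^a$. It is built by $O(S^2)$ transformations, and for every $b$ its slot $(1,b)$ contains $[\go_{(a,b)}]F_{S-1}$. Hence
\[
\bigvee_a\big(\bar r=a\wedge[\bar r:=1]\Psi^a\big)
\]
is equivalent to $F_{S-1}$. Each letter occurs twice in each of the at most $4\ell$ disjuncts.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We translate $\sigma$ into a straight-line schema by recursion. Atomic formulas are lines. To translate $[\alpha]\psi$, we translate $\psi$ into a line $F$ and decompose $[\alpha]F$. The case $[\pm p]F$ is a line, and otherwise we use
\begin{equation}\label{eq:compile}
[\beta;\gamma]F=[\beta][\gamma]F,\qquad
[\beta\cup\gamma]F=[\beta]F\wedge[\gamma]F,\qquad
[\chi?]F=\chi\to F .
\end{equation}
The line $F$ is shared, so each subexpression of $\sigma$ is treated at most once.

A starred program $\beta^\star$ contains no letter. We write $[\beta^\star]F$ as $\neg\dia{\beta^\star}\neg F$. Then we apply Proposition~\ref{prop:slp} to the family $(R_\alpha)$, which is in PSPACE by Theorem~\ref{thm:mc}, with the line $\neg F$ in place of $X$. This is legitimate whatever variables $F$ depends on. Lemma~\ref{lem:unshare} completes the proof.
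\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:capture}]
If the family is in PSPACE, combine Proposition~\ref{prop:slp} and Lemma~\ref{lem:unshare}. Conversely, let $\sigma_I$ be a definition of $\dia{R_I}$ computed in polynomial time. Then $(u,v)\in R_I$ iff $\sigma_I(\bar p=v)$ holds at the valuation in which $\bar p$ has value $u$ and all other variables are false. By Theorem~\ref{thm:mc}, this is decidable in polynomial space.
\end{proof}

\section{On positive definitions and star-free programs}

The operator $\dia\alpha$ is monotone, yet the definitions just obtained use both $X$ and $\neg X$. We now show that no short definition can avoid this.

\begin{theorem}\label{thm:lower}
There are programs $\alpha_b$, for $b\ge1$, of length $O(b)$ such that every positive star-free definition of $\dia{\alpha_b}$ has length $\Omega(2^b/b)$.
\end{theorem}

\begin{corollary}\label{cor:programs}
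Every program of length at most $n$ has an equivalent star-free program of length $2^{O(n)}$. For some programs of length at most $n$, every equivalent star-free program has length $2^{\Omega(n)}$.
\end{corollary}
\begin{proof}
For the upper bound, take the union of $\bot?$ and the programs $(\bar p=u)?;\bar p:=v$ for $(u,v)\in R_\alpha$. For the lower bound, if $\alpha'$ is star-free and equivalent to $\alpha_b$, then $\dia{\alpha'}X$ is a positive star-free definition of $\dia{\alpha_b}$.
\end{proof}

Hesse~\cite{Hes03} constructed graphs whose diameter cannot be reduced by adding few edges. Bernstein {\it et al}~\cite{BFHHS26} extended this to shortcuts with new vertices, and to a size--depth tradeoff for monotone circuits~\cite[Corollary~4.3]{BFHHS26}. They call two paths compatible when the start of each reaches the end of the other, and use nonnegative polynomials to force compatible paths to meet. We follow that plan, and do not claim the circuit tradeoff as new. Two further properties are needed here. The graph must be generated by a program of linear length that uses very little working memory, because an equivalent program could use that memory too. The bound must also scale with the number of disjoint copies of the graph, because each extra variable doubles that number. We obtain both from a graph with a single counter.

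\subsection{Description of the programs}

Put
\[
L=2^b,\qquad q=L^2,\qquad E=4q^2,\qquad C=32LE^{18},\qquad W=C^{18}.
\]
All of these are powers of $2$ with $O(b)$ bits. Let $Q$ be the directed graph with nodes $(i,a)$, for $i\in\{0,1,2\}$ and $0\le a<q$, and with an edge from each $(i,a)$ to each $(i+1\bmod3,a')$. We identify this edge with the integer $e=iq^2+aq+a'<E$, and give it the weight
\[
w(e)=\sum_{j=0}^{18}e^{j}\,C^{18-j},\qquad\text{where }e^0=1 .
\]
Thus $W\le w(e)<2W$. The weight of a multiset of edges, or of a walk, is the sum of the weights of its edges.

A \emph{configuration} is a pair $(x,a)$ with $0\le x<8LW$ and $0\le a<q$. We write $(x,a)\leadsto(x',a')$ if $Q$ has a walk of weight $x'-x$ from $(0,a)$ to $(0,a')$.

Let $\lambda=\log_2(8LW)=O(b)$. The program $\alpha_b$ has five registers: a counter $\bar x$ of $\lambda$ bits, registers $\bar u$ and $\bar v$ of $2b$ bits each, a carry bit, and an index ranging from $0$ to $\lambda$. If $\kappa$ is their total number of bits, then
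\begin{equation}\label{eq:kappa}
2^\kappa\le32(\lambda+1)\,LWq^2 .
\end{equation}
A value of the registers is \emph{clean} if $\bar v$, the carry and the index are $0$. It then represents the configuration $(\bar x,\bar u)$.

\begin{lemma}\label{lem:program}
There is a program $\alpha_b$ of length $O(b)$ that changes only its registers and has the following property. From a clean value representing a configuration $s$, it leads exactly to the clean values representing the configurations $t$ with $s\leadsto t$.
\end{lemma}
\begin{proof}
Let $e_0$, $e_1$, $e_2$ be the edges $(0,\bar u)\to(1,\bar v)$, $(1,\bar v)\to(2,\bar u)$ and $(2,\bar u)\to(0,\bar v)$. Suppose that $\mathsf{add}_i$, when started with carry and index $0$, adds $w(e_i)$ to $\bar x$, fails on overflow, and ends with carry and index $0$. We take
\[
\alpha_b=\big(\any(\bar v);\mathsf{add}_0;\any(\bar u);\mathsf{add}_1;\any(\bar v);\mathsf{add}_2;\bar u:=\bar v;\bar v:=0\big)^\star ,
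\]
where $\bar u:=\bar v$ is a bitwise copy. One iteration follows three consecutive edges of $Q$. Weights are positive, so a walk that ends at a configuration never causes an overflow. Hence $\alpha_b$ has the stated behaviour.

The program $\mathsf{add}_i$ runs a loop while the index is below $\lambda$. In each round it adds the carry and the indexed bit of $w(e_i)$ to the lowest bit of $\bar x$, updates the carry, rotates $\bar x$ by one position, and increments the index. After the loop it tests that the carry is $0$ and resets the index. Two variables can be swapped by a program of constant length with no auxiliary variable, so a rotation has length $O(b)$. The rest has length $O(b)$ too, apart from a constant number of tests of the indexed bit of $w(e_i)$.

That bit is computable by a Turing machine in space $O(b)$. It is therefore expressed by a formula $\dia{\mathsf{init};\mathsf{step}^\star}\mathsf{accept}$ that keeps the tape and the state in $O(b)$ further variables. Here $\mathsf{init}$ writes the initial configuration, and $\mathsf{step}$ keeps the head in a fixed place and rotates the tape. Both have length $O(b)$. The further variables occur only inside tests, so $\alpha_b$ does not change them, and their initial values are irrelevant.
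\end{proof}

\subsection{Compatible pairs}

\begin{lemma}\label{lem:moments}
Let $\mu$ and $\nu$ be multisets of edges with the same weight. If $\mu$ has at most $9L$ elements, of which at most $9$ are distinct, then $\nu=\mu$.
\end{lemma}
\begin{proof}
Since $W\le w(e)<2W$, the multiset $\nu$ has at most $18L$ elements. So, for $0\le j\le18$, the sum of $e^j$ over either multiset is less than $C$. These sums are then the digits of the common weight in base $C$, and they agree. It follows that every polynomial of degree at most $18$ has the same sum over $\mu$ as over $\nu$.

Let $\Sigma$ be the support of $\mu$. The polynomial $\prod_{e'\in\Sigma}(e-e')^2$ shows that $\nu$ is supported in $\Sigma$. For $e''\in\Sigma$, the polynomial $\prod_{e'\in\Sigma\setminus\{e''\}}(e-e')$ then shows that $e''$ has the same multiplicity in both.
\end{proof}

A \emph{triangle} is a directed cycle of length $3$ in $Q$, viewed as a set of edges. There are $q^3$ triangles, and distinct triangles share at most one edge. A \emph{critical pair} is $P=(x,T)$, where $0\le x<W$ and $T$ is a triangle. If $T$ passes through $(0,a)$, the \emph{source} and \emph{target} of $P$ are the configurations
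\[
s_P=(x,a),\qquad t_P=(x+L\,w(T),a).
\]
Clearly $s_P\leadsto t_P$. There are $Wq^3$ critical pairs. We call $P$ and $P'$ \emph{compatible} if $s_P\leadsto t_{P'}$ and $s_{P'}\leadsto t_P$.

\begin{lemma}\label{lem:meet}
One can assign an integer $\mathrm{pos}(P,P')$ to any two distinct compatible critical pairs so that:
\begin{enumerate}
\item if $s_P=s_{P'}$, then $\mathrm{pos}(P,P')=0$;
\item if $t_P=t_{P'}$, then $\mathrm{pos}(P,P')\ge L-1$;
\item if $P$, $P'$, $P''$ are distinct and pairwise compatible, then $\mathrm{pos}(P,P')$ and $\mathrm{pos}(P,P'')$ differ by at most $1$.
\end{enumerate}
\end{lemma}
\begin{proof}
For distinct compatible $P=(x,T)$ and $P'=(x',T')$, fix a walk witnessing $s_P\leadsto t_{P'}$. Let $\omega_{PP'}$ be its multiset of edges. Its weight is $x'-x+L\,w(T')$. By Lemma~\ref{lem:moments},
\begin{equation}\label{eq:two}
\omega_{PP'}+\omega_{P'P}=L\,T+L\,T' .
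\end{equation}
In particular the walk stays in $T\cup T'$. If $T=T'$, it is a closed walk in $T$, so $w(T)$ divides $x'-x$. As $|x'-x|<W<w(T)$, this would give $P=P'$. Hence $T\ne T'$.

The only simple cycles in $T\cup T'$ are $T$ and $T'$. This is clear if they have no common node. Otherwise their union has at most five nodes. Cycle lengths in $Q$ are multiples of $3$, so a simple cycle in the union is a triangle. It shares two edges with $T$ or with $T'$, and so equals one of them.

Decompose the walk into simple cycles and one simple path, possibly empty. Let $\mathrm{pos}(P,P')$ be the number of copies of $T$ in the decomposition. Then
\begin{equation}\label{eq:pos}
\mathrm{pos}(P,P')\le\omega_{PP'}(e)\le\mathrm{pos}(P,P')+1\qquad\text{for all }e\in T\setminus T' .
\end{equation}

If $s_P=s_{P'}$, the walk has weight $L\,w(T')$, so $\omega_{PP'}=L\,T'$ by Lemma~\ref{lem:moments}. If $t_P=t_{P'}$, then likewise $\omega_{PP'}=L\,T$. Items 1 and 2 follow from~\eqref{eq:pos}.

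For item 3, let $T''$ be the triangle of $P''$. Comparing weights and using Lemma~\ref{lem:moments} gives
\[
\omega_{PP'}+\omega_{P'P''}+\omega_{P''P}=L\,T+L\,T'+L\,T'' .
\]
Some edge $e$ of $T$ lies in neither $T'$ nor $T''$. By~\eqref{eq:two} for $P'$ and $P''$, we have $\omega_{P'P''}(e)=0$. Hence $\omega_{PP'}(e)=L-\omega_{P''P}(e)=\omega_{PP''}(e)$, the last step by~\eqref{eq:two} for $P$ and $P''$. Now apply~\eqref{eq:pos} twice.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\sigma(X)$ be a positive star-free definition of $\dia{\alpha_b}$, of length $S$. Let $Z$ be the set of variables of $\sigma$ and $\alpha_b$. In this proof, valuations are elements of $\{0,1\}^Z$.

\medskip\noindent
{\bf A monotone circuit.}
Decompose $\sigma$ by the rules~\eqref{eq:compile}. This gives at most $S$ lines, each of the form $p$, $\bot$, $X$, $[\pm p]F$, $F\wedge F'$ or $F\to F'$. Call a line odd if the expression that it translates lies inside an odd number of tests. A line has the same parity as its arguments, except that the antecedent of an implication has the opposite parity. The last line is even. So are the lines $X$, because $\sigma$ is positive.

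Create one input gate for each valuation. Create one further gate for each line and each valuation, computing the value of the line there if the line is even, and its negation if the line is odd. By De Morgan's laws, each of these gates is a constant, a copy of one gate, or the AND or OR of two gates. We obtain a monotone circuit of depth at most $S$ with at most $2S\cdot2^{|Z|}$ wires. Its output gates, those of the last line, feed no other gate. When the input is a set $X$ of valuations, the output gate of $U$ tells whether $\alpha_b$ leads from $U$ into $X$.

\medskip\noindent
{\bf Routes.}
We use the descent of Karchmer and Wigderson~\cite{KW90}. Let $N_U$ be the set of valuations to which $\alpha_b$ does not lead from $U$. A gate \emph{serves} $(U,V)$ if its value is $1$ on input $\{V\}$ and $0$ on input $N_U$.

If $(U,V)\in\val{\alpha_b}$, the output gate of $U$ serves $(U,V)$. A serving AND, OR or copy gate has a serving argument. A constant serves nothing, and the only input gate that can serve $(U,V)$ is that of $V$. So there is a path of serving gates from the output gate of $U$ to the input gate of $V$. Fix one such path and call it the \emph{route} of $(U,V)$.

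If a gate serves both $(U,V)$ and $(U',V')$, then monotonicity gives $V'\notin N_U$ and $V\notin N_{U'}$. That is, $\alpha_b$ leads from $U$ to $V'$ and from $U'$ to $V$.

A \emph{slice} is a value of the $|Z|-\kappa$ variables outside the registers. For each slice and each critical pair $P$, consider the route between the clean valuations that represent $s_P$ and $t_P$ in that slice. From now on we consider only these routes. By Lemma~\ref{lem:program}, if two of them share a gate, they belong to the same slice and their critical pairs are compatible.

\medskip\noindent
{\bf Case 1: some route has no wire of its own.}
Let $P$ be its critical pair, and number its wires $1,\dots,h$ from the output to the input. Wire $i$ also lies on the route of a critical pair $P_i\ne P$ in the same slice. An output gate can only begin a route and an input gate can only end one. So $s_{P_1}=s_P$ and $t_{P_h}=t_P$.

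For $i<h$, the routes of $P$, $P_i$ and $P_{i+1}$ share the gate between wires $i$ and $i+1$. By Lemma~\ref{lem:meet}, $\mathrm{pos}(P,P_i)$ and $\mathrm{pos}(P,P_{i+1})$ differ by at most $1$; this is trivial if $P_i=P_{i+1}$. The same lemma gives
\[
L-1\le\mathrm{pos}(P,P_h)-\mathrm{pos}(P,P_1)\le h-1 .
\]
Hence $S\ge h\ge L$.

\medskip\noindent
{\bf Case 2: every route has a wire of its own.}
Then $2S\cdot2^{|Z|}\ge2^{|Z|-\kappa}\,Wq^3$. By~\eqref{eq:kappa},
\[
S\ \ge\ \frac{q}{64(\lambda+1)L}\ =\ \frac{L}{64(\lambda+1)} .
\]

\medskip
In both cases $S=\Omega(2^b/b)$.
\end{proof}

A subformula without letters contributes only constant gates to the circuit. The lower bound of Corollary~\ref{cor:programs} therefore persists if tests may contain stars and each test is counted as one symbol.

\section{Conclusion}

We have determined the cost of eliminating the Kleene star from \DLPA modalities and from \DLPA programs. First, every \DLPA modality, and indeed every modality given by a family of relations in PSPACE, has a star-free definition that is computable in polynomial time and needs no fresh variable. Second, positive definitions and star-free programs require length $2^{\Theta(n)}$ in the worst case, unconditionally. The degree of the polynomial is large and the constant in the lower bound is small; we have optimised neither.

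Theorem~\ref{thm:upper} does not cover letters inside a starred program, as in $\dia{(X_1?;\beta)^\star}X_2$. There the matrix itself varies from column to column, and our method does not apply. Whether such schemas have star-free equivalents of polynomial length remains open.

\end{document}
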